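# Learning coefficients of overparameterized tensor decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The CP model represents a tensor as a sum of $H$ rank-one tensors. Its Bayesian free energy and generalization error are governed by a learning coefficient $\lambda$. The matrix case was solved in 2005, while for general overparameterized tensors of order three or more, only upper bounds have been available.

We prove matching lower bounds. Each true component contributes half its dimension to $\lambda$, and each redundant component contributes half the length of the shortest mode, until $\lambda$ reaches half the number of tensor entries. This law is exact in explicit ranges of $H$. It holds to first order for every width and shape when the two longest modes are large compared with the true rank.

## 1 Introduction

Sums of rank-one tensors are used in multiway data analysis, in tensor regression, and as models of shallow networks with product units [6]. The true number of components is rarely known, so these models are usually fitted with too many. Bayesian learning theory measures the price of this redundancy by the learning coefficient.

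Consider tensors of order $d\ge3$ and shape $I_1\times\cdots\times I_d$, where $2\le I_1\le\cdots\le I_d$. Put
$$N=\prod_{l=1}^d I_l,\qquad P=\frac N{I_1},\qquad D=1+\sum_{l=1}^d(I_l-1).$$
Here $D$ is the dimension of the set of rank-one tensors. For a model with $H$ components and a true tensor with $r$ components, put
$$\lambda_0=\frac{rD+(H-r)I_1}{2}.$$

Our main result is that, for almost every true parameter,
$$\lambda=(1+o(1))\min\{\lambda_0,\ N/2\}$$
as $I_{d-1}\to\infty$ with $d$ fixed and $r=o(I_{d-1})$. The estimate is uniform in $H$ and in the other dimensions (Theorem 4).

We also obtain exact values for every order. For $d=3$ and $r\le I_2$ they include the following.

| Conditions | $\lambda$ | Theorem |
|---|---|---|
| $H-r\le (I_2-r)(I_3-r)-(I_1-1)(I_2+1)$ | $\lambda_0$ | 2(a) |
| $H\ge I_2I_3+(I_1-1)(I_2+1)$ | $N/2$ | 2(b) |
| $I_2\ge I_1+r+2$, $\ H-r\le(1-\delta)(I_2-r)(I_3-r)$, $\ I_3-r$ large in terms of $\delta$ | $\lambda_0$ | 3(a) |
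| $I_3\ge I_1+r$, $\ H\le I_1I_2/3$, $\ I_2$ large | $\lambda_0$ | 3(b) |
| $I_1=I_2=I_3\ge 2H+r-2$, $\ r\ge1$ | $\lambda_0$ | 5 |

These cases do not give an exact value for every parameter choice. Section 8 describes what remains open.

## 2 Bayesian learning theory

Let $p(z|w)$ be a model with a smooth positive prior $\varphi$ on a compact cube $W$. Let $z_1,\dots,z_n$ be independent samples from $p(z|w_0)$, and define the average error function
$$K(w)=\int p(z|w_0)\log\frac{p(z|w_0)}{p(z|w)}\,dz .$$
For the Gaussian-noise models considered here, Watanabe's theory [17] gives a rational number $\lambda$ and a positive integer $\theta$ such that
$$\operatorname{Vol}\{w\in W:K(w)\le\epsilon^2\}\asymp\epsilon^{2\lambda}\bigl(\log(1/\epsilon)\bigr)^{\theta-1}.\tag{1}$$
They are called the learning coefficient and its order. They determine the free energy:
$$-\log\int_W\prod_{i=1}^n\frac{p(z_i|w)}{p(z_i|w_0)}\varphi(w)\,dw=\lambda\log n-(\theta-1)\log\log n+O_p(1).$$
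The expected generalization error of the predictive distribution is $\lambda/n+o(1/n)$. Learning coefficients also enter the singular Bayesian information criterion [10].

Aoyagi and Watanabe [4] determined $\lambda$ for reduced-rank regression, which is the case $d=2$, and Aoyagi [2] treated deep linear networks. Rusakov and Geiger [14] solved the naive Bayes model with two classes and binary features. Yoshida and Watanabe [18] gave an upper bound for CP models of order three by comparison with reduced-rank regression; this is the closest earlier work. Recent papers study local learning coefficients of three-layer networks [13] and polynomial networks [11]. We know of no earlier matching lower bound for general overparameterized CP models.

Section 5 uses degenerations to monomials. Related constructions appear in Draisma's tropical method for secant dimensions [9], in the degenerations of Aizenbud and Avni [1], and in the positive matchings of Conca and Welker [7]. Section 6 concerns random Khatri–Rao products. Their least singular value was studied in [5, 16]; here we need negative moments of the product of all singular values.

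## 3 Log canonical threshold

Throughout, $\epsilon>0$ is small. Constants hidden in $\lesssim$ do not depend on $\epsilon$ or on the variables of integration.

**Definition 1.** For sets $E_\epsilon$ in a fixed bounded region, let
$$\operatorname{ord}E_\epsilon=\sup\{c:\operatorname{Vol}(E_\epsilon)\lesssim\epsilon^c\}.$$
For an ideal $\mathcal J=\langle f_1,\dots,f_m\rangle$ of complex polynomials, let $\operatorname{lct}_x\mathcal J$ be the supremum of the $c$ for which $(\sum|f_i|^2)^{-c}$ is integrable in a complex neighborhood of $x$.

The threshold does not depend on the generators, and it cannot decrease when the ideal is enlarged. We use three known facts.

- **(L1)** For polynomials $f_i(w,\tau)$, the function $(x,\tau)\mapsto\operatorname{lct}_x\langle f_i(\cdot,\tau)\rangle$ is lower semicontinuous [8].
- **(L2)** Restriction to an affine subspace through $x$ cannot increase $\operatorname{lct}_x$ [8].
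- **(L3)** If the $f_i$ are real and $\operatorname{lct}_x\mathcal J\ge c$ at every point of a real compact set $Z$, then $\operatorname{ord}\{w\in Z:\sum f_i^2\le\epsilon^2\}\ge c$. This follows by computing the real and complex integrals on one resolution defined over $\mathbf R$; see [15].

**Lemma 1.** Give the variables positive integer weights. Suppose that $f_1,\dots,f_m\in\mathcal J$ each have a unique monomial of largest weight, and that these monomials are nonconstant, squarefree and pairwise coprime. Then $\operatorname{lct}_x\mathcal J\ge m$ for every $x$.

(Proof)

Let $\omega_j$ be the weights, and let $g_i$ be the leading term of $f_i$, of weight $e_i$. The polynomial
$$F_i(w,\tau)=\tau^{e_i}f_i(\tau^{-\omega_1}w_1,\tau^{-\omega_2}w_2,\dots)$$
equals $g_i$ at $\tau=0$. Since $\sum|g_i|^2\ge\prod|g_i|^{2/m}$, we have $\operatorname{lct}_0\langle g_i\rangle\ge m$.

For $\tau\ne0$, the threshold of $\langle F_i(\cdot,\tau)\rangle$ at $(\tau^{\omega_j}x_j)_j$ equals $\operatorname{lct}_x\langle f_i\rangle$. Let $\tau\to0$ and apply (L1).

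(Q.E.D.)

**Definition 2.** For a matrix $X$, let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be its singular values, continued by zeros. Let $v(X)=\det(X^tX)^{1/2}$, and let $\hat X$ be $X$ with its columns normalized. The Khatri–Rao product $X\odot Y$ has columns $x_h\otimes y_h$.

The Gram matrix of $X\odot Y$ is the entrywise product of the two Gram matrices. The inequalities of Oppenheim and Hadamard [12] therefore give
$$v(X\odot Y)\ge v(X)\prod_h\|y_h\|\ge v(X)v(Y).\tag{2}$$

**Lemma 2.**

(i) Let $X$ have $H$ columns and bounded entries, and let $L$ be an affine subspace of dimension at most $r\le H$. The set of $t$ in a fixed cube with $\operatorname{dist}(Xt,L)\le\epsilon$ has volume $\lesssim\min\{1,\epsilon^{H-r}/v(X)\}$.

(ii) Let $X$ be a Khatri–Rao product of variable matrices, each with more than $s$ rows. Suppose that $\mathbb E\,v(\hat X)^{-s}<\infty$ when all factor columns are independent uniform unit vectors. Then $v(X)^{-s}$ is integrable on bounded sets.

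(Proof)

(i) The map $t\mapsto Xt$ multiplies $H$-dimensional volume by $v(X)$. The image of our set is bounded and lies within $\epsilon$ of the projection of $L$ onto the range of $X$. Its volume is therefore $\lesssim\epsilon^{H-r}$.

(ii) The number $v(X)$ is $v(\hat X)$ times the product of the lengths of all factor columns. Use polar coordinates in each column.

(Q.E.D.)

## 4 CP tensor models

The parameter $w$ consists of matrices $A^{(l)}$ of size $I_l\times H$, with columns $a^{(l)}_h$ and entries in $[-R,R]$. Define
$$T(w)=\sum_{h=1}^Ha_h^{(1)}\otimes\cdots\otimes a_h^{(d)}.$$
The true tensor is $T^*=T(w^*)$, where $w^*$ has $r$ components with entries in $(-R,R)$. We always assume
$$0\le r\le\min\{H,I_{d-1}\}.$$

If a sample is $T(w)$ plus standard Gaussian noise, then $K(w)=\frac12\|T(w)-T^*\|^2$. One may instead consider the regression model
$$y=\sum_{h=1}^H\prod_{l=1}^d\langle a_h^{(l)},x^{(l)}\rangle+\text{standard Gaussian noise},$$
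where the input has a positive continuous density on a compact box. Its average error is comparable to the sum of the squared coefficient differences [3, Theorem 3]. In both cases, (1) gives
$$2\lambda=\operatorname{ord}\{w\in W:\|T(w)-T^*\|\le\epsilon\}.$$
This is the global coefficient, so every decomposition of $T^*$ in $W$ must be taken into account.

**Definition 3.** A parameter with $r$ components is *in general position* if all minors of all its factor matrices are nonzero.

Such parameters form an open set of full measure. We begin with the easy upper bound, which is of the same kind as the bound in [18].

**Theorem 1.** If $w^*$ is in general position, then $\lambda\le\lambda_0$. If also $H\ge P$, then $\lambda\le N/2$.

(Proof)

Rescaling the factors of the true components without changing their products gives a manifold of dimension $r(d-1)$ and codimension $rD$. Take the first $r$ components within $\epsilon$ of a small piece of this manifold, and take $\|a_h^{(1)}\|\le\epsilon$ for $h>r$. The error is $O(\epsilon)$ and the volume is $\gtrsim\epsilon^{2\lambda_0}$.

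If $H\ge P$, keep the true components and put $a_h^{(1)}=0$ for $h>r$. Rank-one tensors span the tensor space, so the remaining factors can be chosen to make $A^{(2)}\odot\cdots\odot A^{(d)}$ have rank $P$. The map $T$ is a submersion at this point, and the volume is $\gtrsim\epsilon^N$.

(Q.E.D.)

For the lower bounds we average over the true parameter. Let $\mathcal B$ be a sufficiently small closed ball of $r$-component parameters in general position, and define
$$E_\epsilon=\{w\in W:\|T(w)-T(u)\|\le\epsilon\text{ for some }u\in\mathcal B\}.$$
When $r=0$, the ball is a point and $T(u)=0$.

**Lemma 3.** If $\operatorname{ord}E_\epsilon\ge\mu$ for all such balls, then $2\lambda\ge rD+\mu$ for almost every $w^*$.

(Proof)

We first show that $u\mapsto T(u)$ has rank at least $rD$ in general position. After changing bases in the last two modes,
$$T(u)=\sum_{k\le r}y_k\otimes e_k\otimes e_k,$$
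where the $y_k$ are pairwise nonparallel rank-one tensors of order $d-2$. Consider the variations
$$\sum_k\bigl(\dot y_k\otimes e_k\otimes e_k+y_k\otimes b_k\otimes e_k+y_k\otimes e_k\otimes c_k\bigr),$$
where $\dot y_k$ is tangent to the rank-one tensors and $b_{kk}=c_{kk}=0$. They have $rD$ parameters.

Suppose such a variation vanishes. Its $(k,k)$ entry gives $\dot y_k=0$. For distinct $j,k\le r$, its $(j,k)$ entry gives $b_{kj}y_k+c_{jk}y_j=0$, so both coefficients vanish. Entries with one index above $r$ give the remaining coordinates of $b_k$ and $c_k$. This proves the rank bound.

Thus $rD$ entries of $T(u)$ belong to a coordinate system on $\mathcal B$. Uniformly in the tensor $S$,
$$\operatorname{Vol}\{u\in\mathcal B:\|T(u)-S\|\le\epsilon\}\lesssim\epsilon^{rD}.$$
Let $V_u(\epsilon)=\operatorname{Vol}\{w\in W:\|T(w)-T(u)\|\le\epsilon\}$. Fubini's theorem gives
$$\int_{\mathcal B}V_u(\epsilon)\,du\lesssim\epsilon^{rD}\operatorname{Vol}(E_\epsilon).$$
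For each rational $c<rD+\mu$, the sum $\sum_j2^{jc}V_u(2^{-j})$ is therefore finite for almost every $u\in\mathcal B$. Countably many balls cover the parameters in general position.

(Q.E.D.)

Fix a mode $l$ with $I_l\ge r$. Write $T(w)$ as the matrix $A^{(l)}X^t$, where $X$ is the Khatri–Rao product of the other factors. Let $A'$ consist of the first $r$ rows of $A^{(l)}$, and $A''$ of the remaining rows.

**Lemma 4.**

(i) Let $L$ be the column space of $XA'^t$. For $w\in E_\epsilon$, we have $\sigma_r(X)\gtrsim1$, and $\operatorname{dist}(Xt,L)\lesssim\epsilon$ for every row $t$ of $A''$.

(ii) Take $l=d$. Write $X=(X_1,X_2)$, where $X_1$ has $r$ columns, and let $\Pi$ be the projection onto the orthogonal complement of these columns. Let $Z$ be a new $(I_d-r)\times(H-r)$ matrix with entries in $[-R,R]$. For some $c>0$ we have $\operatorname{Vol}(E_\epsilon)\lesssim\operatorname{Vol}(E'_\epsilon)$, where
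$$E'_\epsilon=\{(A^{(1)},\dots,A^{(d-1)},Z):\sigma_r(X_1)\ge c,\ \|\Pi X_2Z^t\|\le\epsilon\}.$$

Conditions on $\sigma_r$ are omitted when $r=0$.

(Proof)

(i) For $u\in\mathcal B$, the first $r$ rows of the matrix $T(u)$ are uniformly independent. Its other rows are combinations of them with bounded coefficients. A perturbation of size $\epsilon$ gives both assertions.

(ii) For a matrix $Y$, put $\psi(Y)=\prod_j\min\{1,\epsilon/\sigma_j(Y)\}$. This is comparable to the volume of the set of $t$ in a fixed cube centered at zero with $\|Yt\|\le C\epsilon$. Let $\Pi_L$ project onto $L^\perp$. By (i), for fixed $X$ and $A'$, the admissible $A''$ have volume $\lesssim\psi(\Pi_LX)^{I_d-r}$.

By (i) and the Cauchy–Binet formula, some $r$ columns of $X$ have least singular value at least $c$. By symmetry, at the cost of a constant factor, we may take them to be $X_1$.

The matrices $X$ and $(X_1,\Pi X_2)$ then differ by a column operation that is bounded and has bounded inverse. The blocks $X_1$ and $\Pi X_2$ are orthogonal. Also, $X-\Pi_LX$ has rank at most $r$. Hence
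$$\sigma_j(\Pi_LX)\ge\sigma_{j+r}(X)\gtrsim\sigma_j(\Pi X_2).$$
Thus $\psi(\Pi_LX)\lesssim\psi(\Pi X_2)$. Finally, $\psi(\Pi X_2)^{I_d-r}$ is comparable to the volume of the admissible $Z$.

(Q.E.D.)

Note that $X_2Z^t$ is a CP tensor with $H-r$ components and shape $I_1\times\cdots\times I_{d-1}\times(I_d-r)$.

## 5 Models with one long mode

In this section indices start at zero. A *cell* is a multi-index $\alpha=(\alpha_1,\dots,\alpha_d)$ of a tensor entry.

**Definition 4.** A function $\ell(\alpha)=\sum_l\ell_l(\alpha_l)$ with values in $\mathbf Z^k$ is a *matching labeling* of a set $\Omega$ of cells if distinct cells of $\Omega$ with equal labels differ in every coordinate. Its nonempty level sets in $\Omega$ are called *fibers*.

**Lemma 5.** Let $S$ be a CP tensor with $m$ components whose factor entries are variables, and fix a matching labeling. Let $\Lambda$ be a space of linear forms on tensors, of codimension $e$. Suppose that for each $f\in\Lambda$, the ideal $\mathcal J$ contains $f(S)$ minus a constant.

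Then there is a set of $e$ *lost* cells with the following property. For every choice of at most $m$ fibers and every $x$, the threshold $\operatorname{lct}_x\mathcal J$ is at least the number of cells in those fibers that are not lost.

(Proof)

Fix an injective integer function $\chi(\alpha)=\sum_l\chi_l(\alpha_l)$ on all cells. By Gaussian elimination, all but $e$ cells occur as the $\chi$-largest cell in the support of some $f\in\Lambda$. Call the others lost.

Choose distinct $u_1,\dots,u_m\in\mathbf Z^k$ that include the labels of the chosen fibers. Give the $i$th entry of the $l$th factor of component $h$ the weight
$$C_2+C_1\chi_l(i)+2d\langle u_h,\ell_l(i)\rangle-\|u_h\|^2 .$$
The monomial that component $h$ contributes to $S_\alpha$ has weight
$$dC_2+C_1\chi(\alpha)+d\|\ell(\alpha)\|^2-d\|\ell(\alpha)-u_h\|^2 .$$
Take the integer $C_1$ so large that $\chi$ decides all comparisons between different cells. Then take $C_2$ so large that all weights are positive.

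Let $\alpha$ lie in the chosen fiber with label $u_h$, and suppose it is not lost. Some element of $\mathcal J$ then has as its unique leading monomial the contribution of component $h$ to $S_\alpha$. These monomials are squarefree. They are pairwise coprime, because different fibers use different components and cells in one fiber differ in every coordinate. Apply Lemma 1.

(Q.E.D.)

**Definition 5.** Let $l_0\ge2$ be the least index such that $I_l>I_1$ whenever $l_0<l<d$. Thus $l_0\le d-1$, and $l_0=2$ if $d=3$ or $I_3>I_1$. Put
$$p_{l_0}=1,\qquad p_{l+1}=p_lI_l,\qquad Q=p_d,\qquad\Delta=p_{l_0}+\cdots+p_d .$$
For $d=3$, we have $Q=I_2$ and $\Delta=I_2+1$.

**Theorem 2.** The following hold for almost every $w^*$.

(a) If $H-r\le(Q-r)(I_d-r)-(I_1-1)\Delta$, then $\lambda=\lambda_0$.

(b) If $H\ge N-\prod_l(I_l-1)$, or if $l_0=2$ and $H\ge P+(I_1-1)\Delta$, then $\lambda=N/2$.

(Proof)

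(a) In the shape of $X_2Z^t$, let $\Omega$ consist of the cells with $\alpha_1=\cdots=\alpha_{l_0-1}$. Define
$$\ell(\alpha)=\sum_{l\ge l_0}p_l\alpha_l-\Delta\alpha_1 .$$
The first sum is a mixed-radix expansion, and it runs through $0,\dots,Q(I_d-r)-1$.

Two distinct cells in one fiber have first coordinates differing by some $j$ with $1\le j<I_1$. Their mixed-radix numbers differ by $j\Delta$. Adding $j\Delta$ adds $j$ and a carry of $0$ or $1$ to each digit, and every digit changes:

- The lowest digit receives no carry, and $j<I_{l_0}$.
- For a middle digit, $j+1\le I_1<I_l$.
- The highest digit strictly increases.

So $\ell$ is a matching labeling. It has $Q(I_d-r)-(I_1-1)\Delta$ fibers with $I_1$ cells.

Let $\mathcal J$ be generated by the entries of $\det(X_1^tX_1)\Pi X_2Z^t$, which are polynomials. At a real point where $X_1$ has rank $r$, restrict to the subspace on which the first $r$ components are fixed. Lemma 5 applies there with $m=H-r$ and $e=r(I_d-r)$.

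By hypothesis, at least $H-r$ fibers with $I_1$ cells contain no lost cell. Hence (L2) and (L3) give $\operatorname{ord}E'_\epsilon\ge(H-r)I_1$. Lemmas 3 and 4 and Theorem 1 complete the proof of (a).

(b) Apply Lemma 5 with $e=0$ to the entries of $T(w)-T^*$. The labeling $(\alpha_l-\alpha_1)_{l\ge2}$ is a matching labeling of all cells. Each of its fibers has exactly one cell with a zero coordinate, so there are $N-\prod_l(I_l-1)$ fibers. If $l_0=2$, the labeling from (a), taken with $r=0$, also covers all cells and has at most $P+(I_1-1)\Delta$ fibers.

In either case we can choose all fibers, so (L3) gives $2\lambda\ge N$. Since $H\ge P$, Theorem 1 gives equality.

(Q.E.D.)

**Example 1.** For shape $4\times100\times1000$ and $r=5$,
$$\lambda=2H+2745\quad(5\le H\le94227),\qquad\lambda=200000\quad(H\ge100303).$$
Every tensor of this shape has rank at most $400$. The learning coefficient thus keeps growing long after the model has enough components to represent every tensor.

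## 6 Wide models

Theorem 2(a) loses its force when the dimensions are close to each other. For that case we estimate $v(\hat X)$ directly.

In the next two lemmas, $\hat X$ has $H$ independent columns. Each is a tensor product of independent uniform unit vectors of dimensions $J_1,\dots,J_m$ and $q$, where $1\le m<d$. Put $\Gamma=J_1\cdots J_m$.

**Lemma 6.** Let $t>0$, $H\le\Gamma q$, and let $k$ be an integer with $2\le k\le\min\{q,H\}$. Define
$$t_0=t,\qquad t_i=\max\{t_{i-1},\ J_i(t_{i-1}-J_i+1)\},\qquad\tau=t_m .$$
Let $B$ be binomial with $H$ trials and success probability $\tau/(t\Gamma)$. Put
$$\eta=t\Gamma\,\mathbb E(B-k)_+,\qquad\rho_k=\frac{(q-1)k}{k-1}\Bigl(1-\frac{k-1}H\Bigr).$$
If $\tau<\rho_k$, then $\mathbb E\,v(\hat X)^{-s}<\infty$ for $0<s<t-\eta$.

(Proof)

For a list of vectors $Y$ and $0<\epsilon\le1$, put $g(Y)=\det(\epsilon^2\mathrm{Id}+Y^tY)^{1/2}$, with $g(\emptyset)=1$.

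*Step 1: integrating one vector.* Let $c$ be uniform on the unit sphere of $\mathbf R^J$, and let $0<\Sigma\le2\,\mathrm{Id}$. The formula for the volume of an ellipsoid gives
$$\mathbb E(c^t\Sigma c)^{-J/2}=(\det\Sigma)^{-1/2}.$$
For $a\le J$ use Jensen's inequality, and for $a>J$ use $c^t\Sigma c\ge2^{1-J}\det\Sigma$. We obtain
$$\mathbb E(c^t\Sigma c)^{-a/2}\lesssim(\det\Sigma)^{-\pi a/2},\qquad\pi=\max\Bigl\{\frac1J,\ 1-\frac{J-1}a\Bigr\}.$$

Let $y$ be a unit vector, and let $Z=y\otimes\mathrm{Id}_J$, a block of $J$ orthonormal columns. Put
$$\Sigma=\epsilon^2\mathrm{Id}+Z^t\bigl(\mathrm{Id}-Y(\epsilon^2\mathrm{Id}+Y^tY)^{-1}Y^t\bigr)Z .$$
Then $\epsilon^2\mathrm{Id}\le\Sigma\le2\,\mathrm{Id}$. Taking Schur complements gives
$$g(Y,y\otimes c)^2=g(Y)^2\,c^t\Sigma c,\qquad g(Y,Z)^2=g(Y)^2\det\Sigma .$$
Therefore
$$\mathbb E_c\,g(Y,y\otimes c)^{-a}\lesssim g(Y)^{-(1-\pi)a}\,g(Y,y\otimes\mathrm{Id}_J)^{-\pi a}.\tag{3}$$

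*Step 2: integrating one mode.* In a finite product $\prod_Yg(Y)^{-\gamma_Y}$, define the *load* of a column to be the sum of the weights $\gamma_Y$ of the lists containing it.

Suppose that every column $y_h\otimes c_h$ has load $a$. Integrate over $c_h$, using Hölder's inequality with exponents $a/\gamma_Y$ and then (3). Each list containing this column splits into two. A fraction $1-\pi$ of its weight goes to the list with the column deleted. The remaining fraction $\pi$ goes to the list with the column replaced by $y_h\otimes\mathrm{Id}_J$.

The loads of the other columns are unchanged, so we can do this for every $h$. Moreover,
$$g(y_h\otimes\mathrm{Id}_J:h\in U)=g(y_h:h\in U)^J .$$
The result is again a product of the same form, and every $y_h$ has load $J\pi a=\max\{a,J(a-J+1)\}$.

Start with $g(\hat X)^{-t}$ and integrate the first $m$ modes. If $b_h\in\mathbf R^q$ are the remaining unit vectors, we get
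$$\mathbb E\,g(\hat X)^{-t}\lesssim\mathbb E\prod_{U\subset\{1,\dots,H\}}g(b_U)^{-t\Gamma p^{|U|}(1-p)^{H-|U|}},\qquad p=\frac\tau{t\Gamma}.$$

If $|U|>k$, then $g(b_U)\ge\epsilon^{|U|-k}g(b_{U'})$ for each $k$-subset $U'$ of $U$. Take the geometric mean over these subsets and use $g\ge v$. This gives
$$\mathbb E\,g(\hat X)^{-t}\lesssim\epsilon^{-\eta}\,\mathbb E\prod_{j=2}^k\prod_{|U|=j}v(b_U)^{-\gamma_j},\tag{4}$$
with weights $\gamma_j\ge0$ for which every column has total load at most $\tau$.

*Step 3: the last mode.* Fix $2\le j\le k$ and $0<\gamma<(q-1)/(j-1)$. We claim that
$$\mathbb E\prod_{i=1}^{H-j+1}v(b_i,\dots,b_{i+j-1})^{-\gamma}<\infty.\tag{5}$$
Write each volume as the product of the distances of its vectors from the spans of their predecessors. The distances belonging to $b_h$ are taken from nested subspaces of dimensions $1,\dots,j-1$, each occurring at most once.

In spherical coordinates adapted to these subspaces, the $i$th distance is $|\sin\vartheta_1\cdots\sin\vartheta_i|$, and $\vartheta_i$ has density proportional to $|\sin\vartheta_i|^{q-i-1}$. The conditional expectation over $b_h$ is therefore bounded by a constant, provided that $(j-i)\gamma<q-i$ for $1\le i<j$. This holds because $j\le q$. Integrating $b_H,b_{H-1},\dots$ in turn proves (5).

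Apply Hölder's inequality to the geometric mean of the products in (5) over all orderings of the columns. That mean gives all $j$-subsets equal weight, with load $\gamma j(H-j+1)/H$. Hence such a symmetric product is integrable whenever its load is below $\rho_j$.

We have $\rho_j\ge\rho_k>\tau$. One more application of Hölder's inequality, across the sizes $j$, shows that the expectation on the right of (4) is finite. Thus
$$\mathbb E\,g(\hat X)^{-t}\lesssim\epsilon^{-\eta}.$$

*Step 4: removing $\epsilon$.* Since $H\le\Gamma q$, the columns are almost surely independent. On the event $\epsilon\le\sigma_H(\hat X)\le2\epsilon$, we have $g(\hat X)\lesssim v(\hat X)\lesssim\epsilon$. Hence, on this event,
$$v(\hat X)^{-s}\lesssim\epsilon^{t-s}g(\hat X)^{-t}.$$
Its contribution to the expectation is $\lesssim\epsilon^{t-s-\eta}$. Sum over dyadic $\epsilon$.

(Q.E.D.)

**Lemma 7.** Let $0<\delta\le1/5$, and let $J\ge2$ be an integer with $J\le J_i\le q$ for all $i$. There is $q_0(d,\delta)$ such that, for $q\ge q_0$, we have $\mathbb E\,v(\hat X)^{-s}<\infty$ in each of these cases:

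(i) $H\le(1-\delta)\Gamma q$ and $0<s<\max\{J-2,(1-\delta)J\}$;

(ii) $H\le\Gamma q/3$ and $0<s<J$.

(Proof)

Adding a unit column cannot increase $v$, so we take the largest permitted integer $H$. Note that $J\le\Gamma\le q^d$.

(i) Take $k=q$. Then
$$\rho_k\ge q\Bigl(1-\frac1{(1-\delta)\Gamma}\Bigr)\ge q\Bigl(1-\frac5{4J}\Bigr).$$
Take $t=J$ if $J\le q/3$, and $t=J-3/2$ otherwise. In both cases $\tau=t<\rho_k$.

The mean of $B$ is at most $(1-\delta)q$. By Chernoff's bound, $\Pr(B>k)$ is exponentially small in $q$, while $t\Gamma H$ is polynomially bounded. So $\eta\le\delta$ for large $q$, and $t-\eta\ge\max\{J-2,(1-\delta)J\}$ for large $q$.

(ii) Take $k=\lfloor2q/5\rfloor$ and $t=J+1/(5\Gamma)$. While the load is at most $J+1$, its excess over $J$ is unchanged at a mode with $J_i>J$, and is multiplied by $J_i$ at a mode with $J_i=J$. Hence $\tau\le J+1/5$.

We also have $\rho_k\ge(q+3/2)(1-6/(5J))$. For $q\ge21$ it follows that
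$$\rho_k-J\ge\Bigl(q-J+\frac32\Bigr)\Bigl(1-\frac6{5J}\Bigr)-\frac65>\frac15,$$
as one checks separately for $J\ge19$ and $J\le18$. So $\tau<\rho_k$.

The mean of $B$ is at most $(q/3)(1+1/(5J))\le11q/30$, whereas $k\ge12q/30-1$. Chernoff's bound gives $\eta\le1/(5\Gamma)$ for large $q$, and hence $t-\eta\ge J$.

(Q.E.D.)

Put
$$P'=I_2\cdots I_{d-2}\,(I_{d-1}-r)(I_d-r),$$
where the initial product is empty for $d=3$.

**Theorem 3.** Let $\delta$ and $q_0$ be as in Lemma 7. The following hold for almost every $w^*$.

(a) If $I_2\ge I_1+r+2$, $\ I_d-r\ge q_0$ and $H-r\le(1-\delta)P'$, then $\lambda=\lambda_0$.

(b) If $I_{d-1}\ge q_0$ and $H\le N/(3I_d)$, then
$$2\lambda\ge rD+(H-r)\min\{I_1,\ I_d-r\}.$$
In particular, $\lambda=\lambda_0$ if also $I_d\ge I_1+r$.

(Proof)

(a) In $E'_\epsilon$, fix the first $r$ components. Project mode $d-1$ onto a subspace of dimension $I_{d-1}-r$ orthogonal to their factors in that mode. This projection annihilates $X_1$, so the projection of $X_2Z^t$ has norm at most $\epsilon$. It is a CP tensor with $H-r$ components, bounded parameters, and shape
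$$I_1\times\cdots\times I_{d-2}\times(I_{d-1}-r)\times(I_d-r).$$

Select $H'=\min\{H-r,\lfloor(1-\delta)P'\rfloor\}$ of these components and fix the others. Let $Y$ be the Khatri–Rao product of the selected factors in modes $2,\dots,d$ of this shape. Apply Lemma 2(i), with $L$ a point, to each row of their first factor. For $0<s\le I_1$, the admissible first factors have volume
$$\lesssim\min\{1,\epsilon^{H'}/v(Y)\}^{I_1}\le\epsilon^{sH'}v(Y)^{-s}.$$

Suppose that modes $2,\dots,d$ of the new shape all have dimension at least $J\ge2$. Lemmas 2(ii) and 7(i) let us integrate this bound, uniformly in the fixed components. By Lemmas 3 and 4,
$$2\lambda\ge rD+H'\min\bigl\{I_1,\ \max\{J-2,(1-\delta)J\}\bigr\}.\tag{6}$$
This holds for every $H$ once $I_d-r\ge q_0$. Under the hypotheses of (a), take $J=I_1+2$. Then $H'=H-r$, and Theorem 1 gives equality.

(b) Use Lemma 4(i) with $l=d$, and apply Lemma 2(i) to the $I_d-r$ rows of $A''$. For $0<s<\min\{I_1,I_d-r\}$, their volume is
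$$\lesssim\epsilon^{s(H-r)}v(X)^{-s}.$$
The last factor is integrable by Lemma 2(ii) and Lemma 7(ii), with $J=I_1$ and $q=I_{d-1}$. Now apply Lemma 3 and Theorem 1.

(Q.E.D.)

Since $\lambda_0>N/2$ for $H>P$, the formula $\lambda=\lambda_0$ cannot hold beyond $H=P$. The range of widths in (a) is therefore optimal to first order when $r=o(I_{d-1})$.

**Theorem 4.** Fix $d\ge3$. Let $I_{d-1}\to\infty$ and $r/I_{d-1}\to0$. Then, for almost every $w^*$,
$$\lambda=(1+o(1))\,\frac12\min\{rD+(H-r)I_1,\ N\},$$
uniformly in $H\ge r$ and in the other dimensions.

(Proof)

We have $rD\le rdI_d=o(N)$. Thus $2\lambda_0\le(1+o(1))N$ for $H<P$. Theorem 1 gives the upper bound in both cases $H<P$ and $H\ge P$.

For the lower bound, use (6) with $J=\min\{I_1,I_{d-1}-r\}$. We have
$$J\ge I_1\Bigl(1-\frac r{I_{d-1}}\Bigr),\qquad P'\ge P\Bigl(1-\frac r{I_{d-1}}\Bigr)^2 .$$
Hence
$$2\lambda\ge(1-\delta)^2(1-o(1))\min\{2\lambda_0,N\}.$$
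Since $\delta>0$ is arbitrarily small, the theorem follows.

(Q.E.D.)

## 7 Narrow models

For $r\ge1$, the proofs of $\lambda=\lambda_0$ above require a gap between the dimensions. The reason is that Lemma 4 uses only the rank of one matrix form of the true tensor. For narrow models we remove the gap by also using the rank-one structure of its components.

**Theorem 5.** Suppose that
$$1\le r\le I_1,\qquad H+r\le I_{d-1}+1,\qquad2H+r\le I_{d-1}+I_d-I_1+2 .$$
Then $\lambda=\lambda_0$ for almost every $w^*$.

(Proof)

Use the notation of Lemma 4 with $l=1$. Then $X=Y\odot Z$, where $Y=A^{(2)}\odot\cdots\odot A^{(d-1)}$ and $Z=A^{(d)}$. Fix these matrices, with $v(Y)v(Z)>0$.

For $t\in\mathbf R^H$, regard $Xt$ as the matrix $S=Y\operatorname{diag}(t)Z^t$. Split off its first row and column, and put
$$\Phi(t)=S_{22}-S_{21}S_{12}/S_{11}.$$
For a constant $C$, let
$$\mathcal T=\{t:\|t\|\le C,\ |S_{11}|\ge1/C,\ \|\Phi(t)\|\le C\epsilon\}.$$

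*Step 1: the volume of $\mathcal T$.* We show that
$$\operatorname{Vol}(\mathcal T)\lesssim\frac{\epsilon^{H-1}}{v(Y)v(Z)}.\tag{7}$$
Write the columns of $Y$ and $Z$ as $y_h=(\beta_h,y_h')$ and $z_h=(\gamma_h,z_h')$. Write the first column and row of $S$ as $S_{11}(1,\bar y)$ and $S_{11}(1,\bar z)$. Differentiation gives
$$\frac{\partial\Phi}{\partial t_h}=(y_h'-\beta_h\bar y)(z_h'-\gamma_h\bar z)^t .$$

Since $S_{11}=\sum_ht_h\beta_h\gamma_h$, we can cover $\mathcal T$ by $H$ pieces, on the $j$th of which $|t_j\beta_j\gamma_j|\gtrsim1$. The first column of $S$ is $\sum_ht_h\gamma_hy_h$. So on the $j$th piece,
$$v(y_h'-\beta_h\bar y:h\ne j)\gtrsim v\bigl((1,\bar y),\,y_h:h\ne j\bigr)=\Bigl|\frac{t_j\gamma_j}{S_{11}}\Bigr|\,v(Y)\gtrsim v(Y).$$
The same argument applies to $Z$.

By (2) and the Cauchy–Binet formula, at each point of this piece some $H-1$ entries of $\Phi$ have a Jacobian determinant of size $\gtrsim v(Y)v(Z)$ in the variables $(t_h)_{h\ne j}$. Subdivide according to the choice of entries, and fix $t_j$.

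These entries form a rational map of bounded degree. By Bézout's theorem, each value has a bounded number of preimages with nonzero Jacobian. The image lies in a cube of side $O(\epsilon)$, so the change of variables formula proves (7).

*Step 2: the first $r$ rows.* Let $\mathcal A$ be the set of matrices $A'$ that occur in $E_\epsilon$ with the given $Y$ and $Z$. Take $A'\in\mathcal A$ and a corresponding $u\in\mathcal B$. Let $G_0$ be the inverse of the top $r\times r$ block of the first factor of $u$.

Each row of $G_0A'X^t$, read as a matrix, is within $O(\epsilon)$ of a rank-one matrix whose first entry is bounded away from zero. Choose $C$ large. Then all rows of $GA'$ lie in $\mathcal T$ whenever $G$ is within $\epsilon$ of
$$\{\operatorname{diag}(\mu)G_0:\mu\in[1,2]^r\}.$$
These matrices $G$ have volume $\gtrsim\epsilon^{r^2-r}$ and lie in a fixed compact set of invertible matrices. Fubini's theorem gives
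$$\epsilon^{r^2-r}\operatorname{Vol}(\mathcal A)\lesssim\operatorname{Vol}(\mathcal T)^r .$$
By (7),
$$\operatorname{Vol}(\mathcal A)\lesssim\epsilon^{r(H-r)}\bigl(v(Y)v(Z)\bigr)^{-r}.$$

*Step 3: integration.* Lemmas 4(i) and 2(i) control the other $I_1-r$ rows. The admissible $A^{(1)}$ therefore have volume
$$\lesssim\min\{1,\epsilon^{(H-r)I_1}\Psi\},\qquad\Psi=v(X)^{-(I_1-r)}\bigl(v(Y)v(Z)\bigr)^{-r}.$$
By the hypotheses, there are $s_1,s_2\ge r$ with
$$s_1+s_2=I_1+r,\qquad s_1\le I_{d-1}-H+1,\qquad s_2\le I_d-H+1 .$$
Inequality (2) gives
$$\Psi\le v(\hat A^{(d-1)})^{-s_1}\,v(\hat A^{(d)})^{-s_2}\prod_{l\ge2}\prod_h\|a_h^{(l)}\|^{-I_1}.$$

For $H$ independent uniform unit vectors in $\mathbf R^I$, Gram–Schmidt orthogonalization shows that $\mathbb E\,v^{-s}<\infty$ when $s<I-H+1$. Hence $\Psi^\omega$ is integrable for every $0<\omega<1$.

Since $\min\{1,x\}\le x^\omega$, we obtain $\operatorname{ord}E_\epsilon\ge(H-r)I_1$. Lemma 3 and Theorem 1 complete the proof.

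(Q.E.D.)

**Remark 1.** Some restriction on small shapes is necessary. Take shape $2\times2\times2$, $r=1$ and $H=2$. After a change of basis, $T^*=(1,0)^{\otimes3}$. Write the components as $t_h\bigotimes_l(1,x_{hl})$ with $t_h$ near $1/2$. The conditions
$$|t_1+t_2-1|\le\epsilon,\qquad\|x_1\|\le\sqrt\epsilon,\qquad\|t_1x_1+t_2x_2\|\le\epsilon$$
give error $O(\epsilon)$ and volume $\gtrsim\epsilon^{11/2}$. Thus $\lambda\le11/4<3=\lambda_0$. With the same $r$ and $H$, Theorem 5 gives $\lambda=\lambda_0$ for every larger cube.

## 8 Conclusion

We determined the learning coefficient of the CP model to first order for all widths and shapes with $I_{d-1}$ large and $r=o(I_{d-1})$, and exactly in the ranges of Theorems 2, 3 and 5.

Where $\lambda=\lambda_0$, a redundant component has $\sum_lI_l$ parameters but adds only $I_1/(2n)$ to the leading term of the generalization error. It also adds $(I_1/2)\log n$ to the leading term of the free energy. The Bayes factor of width $H$ against the true width therefore decays as $n^{-(H-r)I_1/2}$, up to logarithmic factors. For large tensors, the error approaches that of an unrestricted tensor only when $H$ approaches $N/I_1$.

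Several questions remain open. We have not found the exact coefficient in the transition near $H=N/I_1$, or for every intermediate width and shape. In particular, for wide models of nearly cubic shape with $r\ge1$, Theorem 3(b) leaves a gap of at most $r(H-r)/2$. We have also not determined the order $\theta$, or treated exceptional true parameters and true ranks above $I_{d-1}$.
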